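# A Short Proof of Finite-Time Convergence for Fuzzy Opinion Networks with a Common Confidence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In L.-X. Wang's model of word-of-mouth communication, each investor holds an opinion and a positive uncertainty, and averages both over the investors whose fuzzy opinions are sufficiently similar. Wang's main convergence result assumes a common confidence threshold in (0,1). It says that the investors settle into groups in finite time under the local reference scheme, and reach a consensus in finite time under the global and external schemes. We give one short, self-contained proof of all three statements. It rests on two uses of one fact: a member of a list of at most $n$ nonnegative numbers is at most $n$ times their mean. No theorem on products of stochastic matrices is needed. For the global and external schemes we also obtain an explicit bound on the time to consensus, valid for unequal thresholds in (0,1). For the local scheme, an example shows that unequal thresholds can prevent finite-time convergence.

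## I. Introduction

Investors who talk to each other revise both the price they expect and their confidence in that expectation. Does this process stop, and do the investors agree when it does? Wang [9] studied these questions with the *bounded confidence fuzzy opinion network* (BCFON), a relative of the Hegselmann-Krause (HK) model [4] in which the range of interaction depends on evolving uncertainties. Theorems 2, 3 and 4 of [9] give the answer for three ways of updating the uncertainties. Together they form the main convergence result of that paper, on which its analysis of limiting stock prices is built.

The proof in [9] starts from Lorenz's stabilization theorem for infinite products of stochastic matrices [6] (see also Moreau [7]). That theorem requires an analysis of the zero patterns of the products, a uniform lower bound on their positive entries, and a contraction estimate. Its conclusion is only asymptotic, so a further argument is needed to obtain finite-time convergence. The argument given for this step in [9] has a gap, which we describe in Section III.

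Direct proofs are known for the standard scalar HK model [1], [2]. They use two properties that the BCFON lacks: opinions keep their order, and separated groups never meet again. Two earlier arguments are nevertheless close to ours.

- Bhattacharyya, Braverman, Chazelle and Nguyen [1, Lemma 3.2] show that within two steps the leftmost active HK agent merges with another, freezes, or advances by at least $1/(2n^2)$. We borrow the idea of watching the minimum for two steps at the scale $1/n^2$. Removing a frozen extreme group and continuing with the rest is also standard [1], [2].
- Su and Yu [8, Theorem 3.1] show that the extreme opinions freeze in the HK model with fixed, unequal, positive radii. They place a thin band around the limiting minimum and make three estimates: there is a gap above the band, no outsider enters it, and an insider with an outside neighbor leaves it. Their argument could be adapted to give the main step of our Lemma 1.

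Our aim is a proof that needs neither matrix products nor these separate cases and estimates. We start from an investor with the lowest opinion and reason *backward* for two steps, using the same inequality each time. The result is a single inclusion, which shows both that the set of lowest investors stabilizes and that it becomes isolated. The three reference schemes are then handled by one scalar recursion and the triangle inequality.

Section II recalls the model, and Section III states the results. Section IV gives three examples, and Section V concludes. Complete proofs, which rely on no cited result, are collected in the Appendix.

## II. The Basics of the Network Model

Investor $i\in\{1,\dots,n\}$ holds at time $t=0,1,2,\dots$ a Gaussian fuzzy opinion with center $x_i(t)$ (the *opinion*) and standard deviation $\sigma_i(t)$ (the *uncertainty*). In [9] these are written $\mathrm{Cen}(X_i(t))$ and $\mathrm{Sdv}(X_i(t))$. The convergence theorems of [9] concern its equations (25)-(31), which we now restate.

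**Definition 1:** Let $b>0$, $d_i\in(0,1)$, $x_i(0)\in\mathbb R$ and $\sigma_i(0)>0$. The *BCFON dynamics* are

$$x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t), \tag{1}$$

$$\sigma_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\sigma_j(t)+b\,|x_i(t)-r_i(t)|, \tag{2}$$

$$N_i(t)=\left\{j:\ \exp\left(-\frac{|x_i(t)-x_j(t)|^2}{(\sigma_i(t)+\sigma_j(t))^2}\right)\ge d_i\right\}, \tag{3}$$

where the reference value $r_i(t)$ follows one of three schemes:

(a) *Local Reference*: $r_i(t)$ is the mean of $x_j(t)$ over $j\in N_i(t)$.

(b) *Global Reference*: $r_i(t)$ is the mean of all $n$ opinions at time $t$.

(c) *External Reference*: $r_i(t)=g(t)$ for a real sequence $g$. ∎

The sequence $g$ is arbitrary. In particular, it may be any realization of a stock price driven by the network itself.

Put

$$\kappa_i=\sqrt{\ln(1/d_i)},\qquad \kappa=\min_i\kappa_i,\qquad s=\min_i\sigma_i(0),\qquad \varepsilon=2\kappa s>0.$$

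Taking logarithms in (3) gives

$$j\in N_i(t)\iff |x_i(t)-x_j(t)|\le\kappa_i\big(\sigma_i(t)+\sigma_j(t)\big). \tag{4}$$

By (2) and induction, $\sigma_i(t)\ge s$ for all $i$ and $t$. Hence close investors are always neighbors:

$$|x_i(t)-x_j(t)|\le\varepsilon\ \Longrightarrow\ j\in N_i(t). \tag{5}$$

In particular, $i\in N_i(t)$. If the $d_i$ are all equal, then (4) also shows that the neighbor relation is mutual:

$$j\in N_i(t)\iff i\in N_j(t). \tag{6}$$

## III. Convergence Results

Properties (5) and (6) alone force the opinions to stop, however the neighbors are otherwise chosen.

**Lemma 1:** Let real opinions evolve by (1), where the sets $N_i(t)\subseteq\{1,\dots,n\}$ satisfy (6), and satisfy (5) for some fixed $\varepsilon>0$. Then there are a time $t_N$, a partition $I_1,\dots,I_q$ of the investors, and distinct numbers $x_{1\infty},\dots,x_{q\infty}$ such that

$$N_i(t)=I_k\quad\text{and}\quad x_i(t)=x_{k\infty}\qquad\text{for all } i\in I_k,\ t\ge t_N. \tag{7}$$

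∎

Substituting (7) into (2) leads to the main theorem. Its three parts are Theorems 2, 3 and 4 of [9].

**Theorem 1:** In the dynamics of Definition 1, suppose that $d_i=d\in(0,1)$ for all $i$. Then there is a time $t_N$ with the following property.

(a) Under Local Reference, there are a partition $I_1,\dots,I_q$ of the investors and constants $x_{k\infty},\sigma_{k\infty}$ such that $x_i(t)=x_{k\infty}$ and $\sigma_i(t)=\sigma_{k\infty}$ for all $i\in I_k$ and $t>t_N$.

(b) Under Global Reference, there are constants $x_\infty,\sigma_\infty$ such that $x_i(t)=x_\infty$ and $\sigma_i(t)=\sigma_\infty$ for all $i$ and $t>t_N$.

(c) Under External Reference, all investors share a constant opinion $x_\infty$ and a common uncertainty $\bar\sigma(t)$ for $t>t_N$, and

$$\bar\sigma(t+1)=\bar\sigma(t)+b\,|x_\infty-g(t)|. \tag{8}$$

Consequently, for every $i$,

$$\lim_{t\to\infty}\sigma_i(t)=\bar\sigma(t_N+1)+\sum_{t=t_N+1}^{\infty}b\,|x_\infty-g(t)|, \tag{9}$$

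where the value $+\infty$ is allowed. ∎

When all investors use the same reference value, a second short argument removes the assumption of equal thresholds and bounds the time to consensus. It is not needed for Theorem 1.

**Theorem 2:** Consider the dynamics of Definition 1 under Global or External Reference, with arbitrary thresholds $d_i\in(0,1)$. Let $D=\max_i x_i(0)-\min_i x_i(0)$ and

$$T=\left\lceil \max\left\{n,\frac1{\kappa b}\right\}\,\ln\max\left\{1,\frac D\varepsilon\right\}\right\rceil. \tag{10}$$

Then $N_i(t)=\{1,\dots,n\}$ for all $i$ and $t\ge T$. Moreover, conclusion (b) or (c) of Theorem 1, respectively, holds with $t_N=T+1$. ∎

By contrast, the HK model with fixed unequal radii need not converge at all [3].

**Remark:** The proof in [9] infers from its limit formula (A8) that each individual averaging matrix is eventually block diagonal, with equal rows within each block. This does not follow from the hypotheses of Lorenz's theorem. Averaging on a fixed three-vertex path with self-loops satisfies those hypotheses, yet it has the trajectory $2^{-t}(-1,0,1)$, which never stops. Property (5) is the missing ingredient. It can be used to repair that proof, but Lemma 1 shows that it also makes the stabilization theorem unnecessary.

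## IV. Examples

The first two examples show why the standard HK proofs do not carry over directly. The second also tests the bound (10), and the third shows why Theorem 2 excludes Local Reference.

**Example 1** (Opinions can cross): Take $\kappa_i=1$ for all $i$, $x(0)=(0,1,10)$ and $\sigma(0)=(5,1,5)$. By (4), the neighbor sets are $\{1,2,3\}$, $\{1,2\}$ and $\{1,3\}$. Thus $x(1)=(11/3,\,1/2,\,5)$, and the first two investors have changed order. ∎

**Example 2** (Separated investors can meet): Take two investors under Global Reference, with equal thresholds, initial uncertainties $s$, and initial distance $D>\varepsilon$. Until they become neighbors, their opinions stay fixed and their uncertainties sum to $2s+tbD$. By (4), they first become neighbors at time $\lceil(1-\varepsilon/D)/(\kappa b)\rceil$. The term $1/(\kappa b)$ in (10) therefore cannot be omitted. ∎

**Example 3** (Local Reference with unequal thresholds): We adapt a familiar three-agent HK example; see, e.g., [8]. Take $b=1$, $(\kappa_1,\kappa_2,\kappa_3)=(\tfrac12,2,\tfrac12)$, $x(0)=(-3,1,3)$ and $\sigma(0)=(1,1,1)$. We claim that for all $t$,

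$$x(t)=(-3,\,3^{-t},\,3),\qquad \sigma_1(t)=\sigma_3(t)=1,\qquad 1\le\sigma_2(t)\le2.$$

If this holds at time $t$, then by (4) the outer investors listen only to themselves, while investor 2 listens to everyone. Hence $x_2(t+1)=x_2(t)/3$ and

$$\sigma_2(t+1)=\tfrac13\big(2+\sigma_2(t)\big)+\tfrac23\,3^{-t}\in[1,2].$$

The claim follows by induction, so the middle opinion never becomes constant. ∎

## V. Concluding Remarks

With a common threshold, finite-time convergence of the BCFON opinions comes from two features of the model: listening is mutual, and the uncertainties never fall below their initial minimum. The reference scheme then decides whether several groups can coexist. Under Local Reference, a settled group agrees with its own reference, so its uncertainty stays fixed. A common reference cannot agree with two different groups, so their total uncertainty grows until they meet. The statements about prices and manipulators in Theorems 5 and 6 of [9] are separate results and have not been treated here.

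## Appendix

**Proof of Lemma 1:** Let $m(t)$ be the lowest opinion at time $t$, and let $B(t)$ be the set of investors who hold it. By (1), $m(t)$ is nondecreasing and bounded above by $\max_i x_i(0)$. Hence $m(t+2)-m(t)\le\varepsilon/n^2$ for all large $t$.

Fix such a $t$, and shift the origin so that $m(t)=0$. From time $t$ on, all opinions are nonnegative, so (1) gives

$$x_j(\tau)\le n\,x_i(\tau+1)\qquad\text{for } j\in N_i(\tau),\ \tau\ge t. \tag{A1}$$

Let $A=\{k:x_k(t)\le\varepsilon\}$. If $x_j(t+1)\le\varepsilon/n$, then $j\in N_j(t)\subseteq A$ by (A1), and so $N_j(t)=A$ by (5). All such investors $j$ therefore hold the same opinion at time $t+1$, which must be the lowest one.

Now let $i\in B(t+2)$. Since $x_i(t+2)\le\varepsilon/n^2$, (A1) shows that every $j\in N_i(t+1)$ has $x_j(t+1)\le\varepsilon/n$. Thus, for all large $t$,

$$i\in B(t+2)\ \Longrightarrow\ i\in N_i(t+1)\subseteq B(t+1). \tag{A2}$$

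By (A2), the nonempty finite sets $B(t)$ are eventually nonincreasing, so they eventually equal a fixed set $B$. For all large $t$, (A2) and (5) then give $N_i(t)=B$ for every $i\in B$, so the members of $B$ no longer move. By (6), nobody outside $B$ has a neighbor in $B$. The remaining investors, if any, hold higher opinions and form a smaller system satisfying (1), (5) and (6). Induction on $n$ completes the proof. ∎

**Proof of Theorem 1:** The thresholds are equal, so Lemma 1 applies. For $t\ge t_N$, (7) shows that the right side of (2) is the same for all $i\in I_k$. Hence for $t>t_N$ the members of $I_k$ share an uncertainty $\bar\sigma_k(t)$, and

$$\bar\sigma_k(t+1)=\bar\sigma_k(t)+b\,|x_{k\infty}-r_i(t)|,\qquad i\in I_k. \tag{A3}$$

Under Local Reference, $r_i(t)=x_{k\infty}$, so $\bar\sigma_k$ is constant. This proves (a).

Under the other two schemes, $r_i(t)=r(t)$ does not depend on $i$. If $q\ge2$, then by (A3) the sum $\bar\sigma_1+\bar\sigma_2$ increases at every step by

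$$b\,|x_{1\infty}-r(t)|+b\,|x_{2\infty}-r(t)|\ \ge\ b\,|x_{1\infty}-x_{2\infty}|>0.$$

By (4), the members of $I_1$ and $I_2$ eventually become neighbors, contradicting (7). Thus $q=1$.

Write $x_\infty=x_{1\infty}$. Under Global Reference, $r(t)=x_\infty$, and (A3) gives (b). Under External Reference, (A3) is (8), and summing it gives (9). ∎

**Proof of Theorem 2:** We use the classical device of contracting a maximum minus a minimum (see, e.g., [5]), applied here to

$$\ell_i(t)=x_i(t)-\kappa\big(\sigma_i(t)-s\big),\qquad h_i(t)=x_i(t)+\kappa\big(\sigma_i(t)-s\big).$$

Since $\sigma_i(t)\ge s$, we have $\ell_i(t)\le x_i(t)\le h_i(t)$. Let $r(t)$ be the common reference and let $\theta=\min\{1/n,\kappa b\}$. By (1) and (2),

$$\ell_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}\ell_j(t)-\kappa b\,|x_i(t)-r(t)|.$$

The mean gives weight at least $\theta$ to $\ell_i(t)$, so it is at most $\theta x_i(t)+(1-\theta)\max_j\ell_j(t)$. The subtracted term is at least $\theta\,(x_i(t)-r(t))$. This proves the first of the following inequalities, and the second follows by reversing the signs of $x$ and $r$:

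$$\ell_i(t+1)\le(1-\theta)\max_j\ell_j(t)+\theta r(t),\qquad h_i(t+1)\ge(1-\theta)\min_jh_j(t)+\theta r(t). \tag{A4}$$

Put $G(t)=\max_i\ell_i(t)-\min_ih_i(t)$. Then $G(0)\le D$, and (A4) gives $G(t+1)\le(1-\theta)G(t)$. Hence $G(t)\le e^{-\theta t}D\le\varepsilon$ for $t\ge T$. For these $t$ and all $i,j$,

$$x_i(t)-x_j(t)-\kappa\big(\sigma_i(t)+\sigma_j(t)\big)=\ell_i(t)-h_j(t)-\varepsilon\le0.$$

The same holds with $i$ and $j$ exchanged, so by (4) every investor is a neighbor of every other.

By (1), the opinions therefore equal one constant $x_\infty$ from time $T+1$ on. By (2), the uncertainties coincide from time $T+2$ on, and then increase by $b\,|x_\infty-r(t)|$ at step $t$. This increment is zero under Global Reference, and it gives (8) and (9) under External Reference. ∎

## References

[1] Bhattacharyya, A., M. Braverman, B. Chazelle and H.L. Nguyen, "On the Convergence of the Hegselmann-Krause System," arXiv:1211.1909, 2012.

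[2] Blondel, V.D., J.M. Hendrickx and J.N. Tsitsiklis, "On Krause's Multi-Agent Consensus Model with State-Dependent Connectivity," *IEEE Trans. on Automatic Control* 54(11): 2586-2597, 2009.

[3] Etesami, S.R. and B. Touri, "Heterogeneous Hegselmann-Krause Dynamics Need Not Converge," arXiv:2610.20783, 2026.

[4] Hegselmann, R. and U. Krause, "Opinion Dynamics and Bounded Confidence: Models, Analysis and Simulation," *Journal of Artificial Societies and Social Simulation* 5(3), 2002.

[5] Krause, U., "A Discrete Nonlinear and Non-Autonomous Model of Consensus Formation," in *Communications in Difference Equations*, Gordon and Breach: 227-236, 2000.

[6] Lorenz, J., "A Stabilization Theorem for Dynamics of Continuous Opinions," *Physica A* 355: 217-223, 2005.

[7] Moreau, L., "Stability of Multiagent Systems with Time-Dependent Communication Links," *IEEE Trans. on Automatic Control* 50(2): 169-182, 2005.

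[8] Su, W. and Y. Yu, "Partial Convergence of Heterogeneous Hegselmann-Krause Opinion Dynamics," arXiv:1603.08099, 2016.

[9] Wang, L.X., "Modeling Stock Price Dynamics with Fuzzy Opinion Networks," arXiv:1602.06213, 2016.
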